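\documentclass[a4paper,11pt,leqno]{amsart}
\usepackage{amssymb}
\usepackage{a4wide}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\newenvironment{remark}{\par\medskip\noindent\textbf{Remark.}}{\hfill$\diamond$\par\medskip}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Particle approximations of optimal controls]{A Short Convergence Proof for Optimal Control of Burgers Equation by Particle Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Marburger and Pinnau that the optimal controls of a particle discretisation of the viscous Burgers equation on $\R$ have a subsequence converging in $H^1(0,T)$ to an optimal control of the continuous problem. The proof uses one energy inequality and polynomial interpolation at the particles. It needs no adjoint equation and no optimality condition. The same tools give the convergence rate of the state and, for kernels such as the Gaussian, remove the need for a uniform smoothness assumption on the discrete velocity.
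\end{abstract}

\maketitle

\noindent{\bf Subject (MSC).} 49M25, 65M60, 76M28

\section{Introduction}
A particle method represents a function by finitely many translates of a narrow kernel whose centres follow the flow, see \cite{Raviart}. Such methods were combined with optimal control in \cite{MMP,Thesis}. Marburger and Pinnau \cite{MP} analysed this combination for a tracking problem governed by
\[
 \partial_t y+y\partial_x y-\nu\partial_{xx}y=\chi(x)u(t)\quad\text{in }\R\times(0,T),\qquad y(0)=y_0 .
\]
Their main result \cite[Lemma 4.9]{MP} is the strong convergence of a subsequence of the discrete optimal controls. They derive it from the optimality system. This requires Lagrange multipliers, Lipschitz dependence of the adjoint on the state, solvability, boundedness and convergence of a discrete adjoint, and a projection formula. Their error estimate for the state rests on a quoted interpolation theorem for smooth flows, a uniform $H^1$ bound for the discrete state and an estimate for the time derivative of the error.

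We prove the result, Theorem \ref{thm:main} below, without these ingredients. There are three steps.
\begin{enumerate}
\item Interpolating the \emph{kernel} at the current particle positions gives a particle approximation of a function and of its time derivative. Only the largest gap and the speed of the particles enter the error (Lemma \ref{lem:approx}).
\item The discrete state is, up to a constant, as accurate as any such approximation, and a change of the control costs only its $L^2$ norm (Lemma \ref{lem:compare}).
\item Comparing costs shows that a weak limit of discrete optimal controls is optimal and that the norms converge.
\end{enumerate}
For the discrete equation as printed in \cite{MP}, steps 2 and 3 suffice. Step 1 extends the proof to the Galerkin form used in their computations.

Each step has precedents. Replacing the kernel in a convolution by local combinations of its translates is the scheme of DeVore and Ron \cite{DR} for fixed centres, and quadrature rules built from the current particle positions were used by Strain \cite{Strain}. What we add is a bound for the time derivative that holds however close the particles come. Step 2 is a symmetric error estimate in the manner of Dupont \cite{Dupont}, see also \cite{BM}. Step 3 is standard for finite elements; see Merino \cite[Theorem 9]{Merino} for the stationary Burgers equation.

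Section \ref{sec:cont} states the control problem, Section \ref{sec:particle} contains step 1, and Section \ref{sec:discr} contains steps 2 and 3. Section \ref{sec:rates} is a supplement on rates and on the particle gaps.

We write $H=L^2(\R)$, $V=H^1(\R)$, $L^2(V)=L^2(0,T;V)$, $H^1(H)=H^1(0,T;H)$ and so on. The bracket $\ip\cdot\cdot$ is the inner product of $H$ or the pairing of $V^*$ with $V$. On $W(V)=\{z\in L^2(V)\mid\partial_tz\in L^2(V^*)\}$ we use
\[
 \|z\|_E:=\|z\|_{L^\infty(H)}+\|z\|_{L^2(V)},\qquad
 \|z\|_W:=\|z\|_E+\|\partial_tz\|_{L^2(V^*)} .
\]
Recall that $\|\phi\|_{L^\infty}\le\|\phi\|_V$, that $C_c^\infty(\R\times[0,T])$ is dense in $W(V)$, and that $W(V)$ embeds in $C([0,T];H)$ with $\frac d{dt}\|z\|_H^2=2\ip{\partial_tz}z$, see \cite{LM}. In particular, $\|\cdot\|_W$ is equivalent to the usual norm. Constants $C$ do not depend on the discretisation parameters or, unless we say so, on the admissible control.

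The energy inequality is the following. For $\theta\in W(V)$ and $f,b\in L^2(0,T)$,
\begin{equation}\label{eq:energy}
 \tfrac12\tfrac d{dt}\|\theta\|_H^2+\nu\|\partial_x\theta\|_H^2\le(f+b\|\theta\|_H)\|\theta\|_V
 \quad\Longrightarrow\quad
 \|\theta\|_E\le C\big(\|\theta(0)\|_H+\|f\|_{L^2}\big),
\end{equation}
where $C$ depends only on $\nu$ and on upper bounds for $T$ and $\|b\|_{L^2}$. Indeed, Young's inequality gives
$\frac d{dt}\|\theta\|_H^2+\nu\|\theta\|_V^2\le\frac2\nu f^2+(2\nu+\frac2\nu b^2)\|\theta\|_H^2$,
and Gronwall's lemma applies.

\section{Optimal Control Problem}\label{sec:cont}
Fix $\nu,\sigma,T>0$, real numbers $u_l\le u_u$, and compactly supported functions $y_0\in V$, $y_d\in H$ and $\chi\in C^\infty(\R)$. Put
\begin{align*}
 U_{ad}&:=\{u\in H^1(0,T)\mid u_l\le u\le u_u\},\\
 J(y,u)&:=\tfrac12\|y(T)-y_d\|_H^2+\tfrac\sigma2\|u\|_{H^1(0,T)}^2 .
\end{align*}
The state $y=y(u)\in W(V)$ satisfies $y(0)=y_0$ and, for almost every $t$ and all $\phi\in V$,
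\begin{equation}\label{eq:state}
 \ip{\partial_ty}\phi+\ip{y\partial_xy}\phi+\nu\ip{\partial_xy}{\partial_x\phi}=u\ip\chi\phi .
\end{equation}
The continuous problem is
\begin{equation}
 \text{minimise }j(u):=J(y(u),u)\text{ over }u\in U_{ad}.\tag{$\mathcal P$}
\end{equation}
It is classical that the state is well defined. We recall the argument.

\begin{Theorem}\label{thm:exist}
For $u\in U_{ad}$ there is a unique state, and
$\|y\|_{L^\infty(V)}+\|y\|_{L^2(H^2)}+\|\partial_ty\|_{L^2(H)}\le C$.
\end{Theorem}
\begin{proof}
The map $(t,y)\mapsto\chi u(t)-y\partial_xy$ from $[0,T]\times V$ to $H$ is H\"older continuous in $t$ and Lipschitz continuous in $y$ on bounded sets. The heat equation with such a right hand side has a local strong solution, which continues as long as it stays bounded in $V$ \cite[Theorems 3.3.3 and 3.3.4]{Henry}. Since $\ip{y\partial_xy}y=0$, testing with $y$ and using \eqref{eq:energy} gives $\|y\|_E\le C$. Testing with $-\partial_{xx}y$ gives
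\[
 \tfrac d{dt}\|\partial_xy\|_H^2+\nu\|\partial_{xx}y\|_H^2\le C\big(1+\|y\|_V^2\|\partial_xy\|_H^2\big).
\]
Gronwall's lemma yields global existence and the first two bounds, and the equation yields the third. The difference of two states $y,\tilde y$ satisfies \eqref{eq:energy} with $f=0$ and $b=\|y+\tilde y\|_{L^\infty}$, so it vanishes.
\end{proof}

\begin{remark}
Problem $(\mathcal P)$ can have several solutions. Let $y_0=0$ and $u_u=-u_l=1$, let $\chi\ne0$ be even and $y_d$ odd. The symmetry $y(x)\mapsto-y(-x)$ gives $j(-u)=j(u)$. Take an odd $\phi\in C_c^\infty(\R)$ with $\phi'(0)=1$ and put $\phi_L=L\phi(\cdot/L)$. For the state $y$ of the control $u\equiv1$, equation \eqref{eq:state} shows that
\[
 \ip{y(T)}{\phi_L}=\int_0^T\Big(\tfrac12\ip{y^2}{\phi_L'}+\nu\ip y{\phi_L''}\Big)dt
 \to\tfrac12\|y\|_{L^2(H)}^2>0\qquad(L\to\infty).
\]
Choosing $y_d=\lambda\phi_L$, with first $L$ and then $\lambda$ large, we get $j(1)<j(0)$. The solutions then come in pairs $\pm u\ne0$.
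\end{remark}

\section{Discretisation via Particle Methods}\label{sec:particle}
Let $m\ge1$ be an integer, let $\zeta\in C^\infty(\R)\cap W^{m+1,1}(\R)$ have integral one, and put $\delta_\eps=\eps^{-1}\zeta(\cdot/\eps)$ for $0<\eps\le1$. Then $\|\delta_\eps^{(k)}\|_{L^1}\le C\eps^{-k}$ for $k\le m+1$. The particles start at points $X_1<\dots<X_N$ which enclose the support of $y_0$ and have distances $h_i=X_{i+1}-X_i\le h$. Given positions $\Phi_i(t)$, we define
\[
 V_h(t):=\operatorname{span}\{\delta_\eps(\cdot-\Phi_i(t))\mid 1\le i\le N\},\qquad
 \Pi^h_\eps y_0:=\sum_{i<N}h_i\,y_0(X_i)\,\delta_\eps(\cdot-X_i).
\]
The error of the rectangle rule for an integrand $f$ is at most $h\int|f'|$. Taking $f=y_0\,\delta_\eps(x-\cdot)$ and using Young's convolution inequality, we find
\begin{equation}\label{eq:init}
 \|\Pi^h_\eps y_0-\delta_\eps*y_0\|_H\le C\,\frac h\eps\,\|y_0\|_V .
\end{equation}
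For moving particles we use the following lemma.

\begin{Lemma}\label{lem:approx}
Let $\Phi_i\in H^1(0,T)$ satisfy $0<\Phi_{i+1}-\Phi_i\le d$ on $[0,T]$ and $|\dot\Phi_i|\le\beta\in L^2(0,T)$. Let $g\in H^1(H)$, with $g(t)$ supported in $[\Phi_1(t),\Phi_{N-m}(t)]$. Then there is $w\in W(V)$ with $w(t)\in V_h(t)$ for all $t$ and
\[
 \|\delta_\eps*g-w\|_W\le C\,\frac{d^m}{\eps^{m+1}}\Big((1+\|\beta\|_{L^2})\|g\|_{L^\infty(H)}+\|\partial_tg\|_{L^2(H)}\Big).
\]
\end{Lemma}
\begin{proof}
The blocks $[\Phi_1,\Phi_{m+1}]$, $[\Phi_{m+1},\Phi_{2m+1}],\dots$ have length at most $md$ and cover the support of $g(t)$. On a block $K$ with particles $x_0<\dots<x_m$, let $If$ be the polynomial of degree at most $m$ interpolating a smooth function $f$ at these points. We claim that on $K$
\begin{equation}\label{eq:interp}
 |f-If|\le|K|^{m-1}\int_K|f^{(m)}|,\qquad
 |\partial_{x_l}If|\le|K|^{m-1}\int_K|f^{(m+1)}|\quad(0\le l\le m).
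\end{equation}
A divided difference of order $k$ with nodes in $K$ is a value of $f^{(k)}/k!$ on $K$. Hence any two of them differ by at most $\int_K|f^{(k+1)}|$. With $F(\xi)=f[x_1,\dots,x_{m-1},\xi]$ and $\lambda=(x_m-\xi)/|K|\in[0,1]$, Newton's formula gives
\[
 (f-If)(\xi)=\big(F(\xi)-\lambda F(x_0)-(1-\lambda)F(x_m)\big)\prod_{0<i<m}(\xi-x_i).
\]
As $F$ has order $m-1$, the first bound follows. If Newton's formula is written with $x_l$ as the last node, only its leading coefficient depends on $x_l$. Thus
\[
 \partial_{x_l}If(\xi)=f[x_0,\dots,x_m,x_l]\prod_{i\ne l}(\xi-x_i).
\]
By the recursion for divided differences, $(x_m-x_0)f[x_0,\dots,x_m,x_l]$ is the difference of two divided differences of order $m$. This proves the second bound.

Now take $f=\delta_\eps(x-\cdot)$ and put
\[
 w(x,t):=\sum_K\int_Kg(\xi,t)\,If(\xi)\,d\xi,\qquad
 \varrho(x,t):=\sum_K\int_Kg(\xi,t)\,(f-If)(\xi)\,d\xi .
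\]
Then $\varrho=\delta_\eps*g-w$. Moreover $w(t)\in V_h(t)$, because $If$ is a combination of the values $\delta_\eps(x-\Phi_i(t))$ with coefficients independent of $x$.

The formula for $\varrho$ is linear in $g$ and makes sense without the support condition, so by density it suffices to estimate it for smooth $g$. Differentiating in $x$ replaces $\delta_\eps$ by $\delta_\eps'$. Differentiating in $t$ produces no boundary terms, since $f-If$ vanishes at the ends of each block. Let $\bar g$ equal the mean of $|g|$ on each block and zero elsewhere, so that $\|\bar g\|_H\le\|g\|_H$. Then \eqref{eq:interp} gives
\begin{gather*}
 |\varrho|+|\partial_x\varrho|\le Cd^m\big(|\delta_\eps^{(m)}|+|\delta_\eps^{(m+1)}|\big)*\bar g,\\
 |\partial_t\varrho|\le Cd^m\big(|\delta_\eps^{(m)}|*\overline{\partial_tg}+\beta\,|\delta_\eps^{(m+1)}|*\bar g\big).
\end{gather*}
Young's convolution inequality completes the proof.
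\end{proof}

\section{Discretisation of the Optimal Control Problem}\label{sec:discr}
The discrete state of \cite{MP} has the form
\[
 y_h(x,t)=\sum_{i=1}^N\alpha_i(t)\,\delta_\eps(x-\Phi_i(t)),\qquad
 \dot\Phi_i=y_h(\Phi_i,t),\qquad\Phi_i(0)=X_i,
\]
and satisfies \eqref{eq:state} for all $\phi$ in a test space $S(t)$. Two test spaces occur in \cite{MP}, and we treat both:
\begin{itemize}
\item[(F)] the full space $S(t)=V$, as in their equation (14);
\item[(G)] the Galerkin space $S(t)=V_h(t)$, as in the remark following that equation.
\end{itemize}
Case (F) forces $y_h$ to solve Burgers equation exactly, so (G) is the case of practical interest. The initial value $y_h(0)$ may be either $\Pi_\eps^hy_0$ or the $H$-orthogonal projection of $y_0$ onto $V_h(0)$.

We consider a sequence of discretisations with $h\to0$. As in \cite{MP}, the discrete equation is assumed to be solvable, and the parameters are coupled so that their error bound $\eps^r+h^m/\eps^{m+1}$ tends to zero.

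\begin{Assumption}\label{asp:basic}
We have $\eps\to0$ and $h^m/\eps^{m+1}\to0$. For each $u\in U_{ad}$ there is a unique discrete state $y_h(u)\in W(V)$, with $\Phi_i\in H^1(0,T)$.
\end{Assumption}

Then $h/\eps\to0$, and \eqref{eq:init} shows that $e_0:=\|y_0-y_h(0)\|_H\to0$ for $y_h(0)=\Pi_\eps^hy_0$. The projection is at least as close to $y_0$. Nothing more is needed in case (F). In case (G) the particles have to fill the line.

\begin{Assumption}[case (G) only]\label{asp:fill}\leavevmode
\begin{itemize}
\item[(a)] $R:=\min(-X_1,X_N)\to\infty$.
\item[(b)] There are numbers $d=d(h)$ with $d^m/\eps^{m+1}\to0$ such that $0<\Phi_{i+1}(t)-\Phi_i(t)\le d$ for all $i$, $t$ and $u$.
\end{itemize}
\end{Assumption}

\begin{remark}
Both conditions are implicit in the use of \cite[Theorem 3.2]{MP}. That theorem approximates functions on the whole line, and its constant depends on a bound for the velocity, here $y_h$, in $L^\infty(W^{m+1,\infty})$. The weaker bound $|\partial_xy_h|\le L$ already gives (b) with $d=e^{LT}h$. Theorem \ref{thm:gaps} controls the gaps without any such bound.

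Condition (a) cannot be dropped, although the implementation in \cite{MP} places particles only near the support of $y_0$. In the example of Section \ref{sec:cont}, let $\zeta$ have compact support and let the particles start in a fixed interval away from the support of $\chi$. For small $\eps$ every discrete state is zero. The discrete optimal control is then zero, which does not solve $(\mathcal P)$.
\end{remark}

The two assumptions are in force for the rest of this section. The discrete problem is
\begin{equation}
 \text{minimise }j_h(u):=J(y_h(u),u)\text{ over }u\in U_{ad}.\tag{$\mathcal P_h$}
\end{equation}
Testing the discrete equation with $y_h(t)\in S(t)$ removes the convection term. Hence \eqref{eq:energy}, with $b=0$ and $f=|u|\,\|\chi\|_H$, bounds $\|y_h\|_E$. The particle speeds are at most $\beta(t):=\|y_h(t)\|_{L^\infty}$, and we obtain
\begin{equation}\label{eq:bound}
 \|y_h\|_E\le C,\qquad\|\beta\|_{L^2}\le C,\qquad|\Phi_i(t)-X_i|\le C .
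\end{equation}

\begin{Lemma}\label{lem:compare}
Let $u,v\in U_{ad}$, $y=y(u)$ and $y_h=y_h(v)$, and let $S(t)$ be the test spaces of $y_h$. Every $w\in W(V)$ with $w(t)\in S(t)$ for almost every $t$ satisfies
\[
 \|y-y_h\|_E\le C\big(\|y-w\|_W+\|u-v\|_{L^2}+e_0\big).
\]
\end{Lemma}
\begin{proof}
The difference $z=y-y_h$ satisfies
\begin{equation}\label{eq:diff}
 \ip{\partial_tz}\phi+\nu\ip{\partial_xz}{\partial_x\phi}
 =\tfrac12\ip{(y+y_h)z}{\partial_x\phi}+(u-v)\ip\chi\phi,\qquad\phi\in S(t).
\end{equation}
Write $z=\eta+\theta$ with $\eta=y-w$ and $\theta=w-y_h$, and take $\phi=\theta$. This gives the hypothesis of \eqref{eq:energy} with
\[
 b=\|y+y_h\|_{L^\infty},\qquad
 f=\|\partial_t\eta\|_{V^*}+\nu\|\eta\|_V+b\|\eta\|_H+|u-v|\,\|\chi\|_H .
\]
By Theorem \ref{thm:exist} and \eqref{eq:bound} we have $\|b\|_{L^2}\le C$, so $\|f\|_{L^2}\le C(\|\eta\|_W+\|u-v\|_{L^2})$. Also $\|\theta(0)\|_H\le e_0+\|\eta\|_W$. The claim follows from $\|z\|_E\le\|\eta\|_W+\|\theta\|_E$.
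\end{proof}

\begin{Theorem}\label{thm:states}
If $v_h,v\in U_{ad}$ and $v_h\to v$ in $L^2(0,T)$, then $\|y(v)-y_h(v_h)\|_E\to0$.
\end{Theorem}
\begin{proof}
In case (F), take $w=y(v)$ in Lemma \ref{lem:compare}. In case (G), fix $g\in C_c^\infty(\R\times[0,T])$. By \eqref{eq:bound} and Assumption \ref{asp:fill}, Lemma \ref{lem:approx} applies to $g$ and the particles of $y_h(v_h)$ once $h$ is small. It gives functions $w_h$ with $\|\delta_\eps*g-w_h\|_W\to0$, and hence $w_h\to g$ in $W(V)$. By Lemma \ref{lem:compare},
\[
 \limsup_{h\to0}\|y(v)-y_h(v_h)\|_E\le C\|y(v)-g\|_W .
\]
By density, the right hand side can be made arbitrarily small.
\end{proof}

We can now prove the main theorem.

\begin{Theorem}\label{thm:main}
Let $u_h$ solve $(\mathcal P_h)$. Every subsequence of $(u_h)$ has a further subsequence along which
\[
 u_h\to u\quad\text{in }H^1(0,T),\qquad\|y_h(u_h)-y(u)\|_E\to0,
\]
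where $u$ solves $(\mathcal P)$. If $(\mathcal P)$ has only one solution, the whole sequence converges to it.
\end{Theorem}
\begin{proof}
For each $v\in U_{ad}$, minimality and Theorem \ref{thm:states} give
\begin{equation}\label{eq:min}
 \limsup j_h(u_h)\le\lim j_h(v)=j(v).
\end{equation}
Since $\sigma>0$, the sequence $(u_h)$ is bounded in $H^1(0,T)$. From any subsequence we can thus extract one that converges weakly in $H^1(0,T)$ and strongly in $L^2(0,T)$ to some $u\in U_{ad}$. By Theorem \ref{thm:states} the states converge, and in particular $y_h(u_h)(T)\to y(u)(T)$ in $H$. Along this subsequence, \eqref{eq:min} therefore reads
\[
 j(u)+\tfrac\sigma2\Big(\limsup\|u_h\|_{H^1(0,T)}^2-\|u\|_{H^1(0,T)}^2\Big)\le j(v).
\]
By weak convergence, the bracket equals $\limsup\|u_h-u\|_{H^1(0,T)}^2\ge0$. Hence $u$ is optimal, and the choice $v=u$ gives strong convergence. The last assertion follows because all subsequential limits then coincide.
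\end{proof}

\begin{remark}
In \cite[Lemma 4.9]{MP} the solution $u$ is named before the subsequence is chosen. This has to be read as above: $(\mathcal P)$ can have two solutions, and a sequence converging to one has no subsequence converging to the other. The proof only needs $j_h(u_h)\le\inf j_h+o(1)$. Such controls always exist, so it also shows that $(\mathcal P)$ has a solution.
\end{remark}

\section{Convergence Rates}\label{sec:rates}
In this section we keep Assumptions \ref{asp:basic} and \ref{asp:fill}(a). Let the kernel have order $r\ge1$, that is, $\int|x|^r|\zeta|<\infty$ and $\int x^k\zeta=0$ for $0<k<r$. Then $|1-\hat\zeta(\omega)|\le C|\omega|^r$, and Plancherel's theorem gives
\begin{equation}\label{eq:moll}
 \|\phi-\delta_\eps*\phi\|_{H^s}\le C\eps^r\|\phi\|_{H^{s+r}}\qquad(s\in\R).
\end{equation}

\begin{Theorem}\label{thm:rate}
Let $u\in U_{ad}$, $y=y(u)$ and $y_h=y_h(u)$.
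\begin{itemize}
\item[(i)] If the $X_i$ are equidistant and $y_0\in H^{\max(m,r)}$, then $e_0\le C(\eps^r+h^m/\eps^m)$.
\item[(ii)] In case {\rm(F)}, $\|y-y_h\|_W\le Ce_0$.
\item[(iii)] In case {\rm(G)}, let $0<\Phi_{i+1}-\Phi_i\le d$, $y\in L^2(H^{r+1})$ and $\partial_ty\in L^2(H^{r-1})$. Then
\[
 \|y-y_h\|_E\le C\Big(\eps^r+\frac{d^m}{\eps^{m+1}}+e^{-R}+e_0\Big),
\]
where $C$ depends on $u$ only through these two norms. For the projected initial value, the term $e_0$ can be omitted.
\end{itemize}
\end{Theorem}
\begin{proof}
(i) By the Euler--Maclaurin formula, the equidistant rectangle rule has error at most $Ch^m\int|f^{(m)}|$ for compactly supported $f$. Argue as for \eqref{eq:init} and use \eqref{eq:moll}.

(ii) Take $w=y$ in Lemma \ref{lem:compare}. Equation \eqref{eq:diff} gives $\|\partial_tz\|_{V^*}\le\nu\|z\|_V+b\|z\|_H$, which bounds the time derivative.

(iii) With $D=\partial_x-\tanh x$, consider the linear parabolic problem
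\[
 \partial_tq+yDq-\nu D^2q=u\chi\cosh x,\qquad q(0)=y_0\cosh x .
\]
Its coefficients are bounded and its data are square integrable, so it has a solution with $\|q\|_W\le C$, see \cite{LM}. Both $q/\cosh x$ and $y$ solve the linear equation $\partial_t\tilde y+y\partial_x\tilde y-\nu\partial_{xx}\tilde y=\chi u$ with initial value $y_0$. Hence $y=q/\cosh x$.

By \eqref{eq:bound}, the interval $[\Phi_1,\Phi_{N-m}]$ always contains $[-R',R']$, where $R'=R-C$. Let $\kappa$ be a cut-off function supported in $[-R',R']$, equal to one for $|x|\le R'-1$, with $0\le\kappa\le1$ and $|\kappa'|\le2$. Put $g=\kappa y$. The factor $(1-\kappa)/\cosh x$ has $W^{1,\infty}$ norm at most $Ce^{-R}$, so $\|y-g\|_W\le Ce^{-R}$. For the function $w$ of Lemma \ref{lem:approx} we get
\begin{align*}
 \|y-w\|_W&\le\|y-\delta_\eps*y\|_W+\|\delta_\eps*(y-g)\|_W+\|\delta_\eps*g-w\|_W\\
 &\le C\big(\eps^r+e^{-R}+d^m/\eps^{m+1}\big).
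\end{align*}
Now apply Lemma \ref{lem:compare}. For the projection, $e_0\le\|y_0-w(0)\|_H\le\|y-w\|_W$.
\end{proof}

Parts (i) and (ii) give the $W(V)$ estimate of \cite[Theorem 4.4]{MP}, under the regularity needed there to apply the interpolation theorem to $y_0$. In case (G) we claim the rate only in the norm $\|\cdot\|_E$.

Since the flow enters Lemma \ref{lem:approx} only through its gaps and its speed, we can remove Assumption \ref{asp:fill}(b) by a continuation argument of the kind familiar from vortex methods \cite{BeM}. The next theorem covers the Gaussian kernel used in \cite{MP} and every kernel in $C_c^\infty(\R)$.

\begin{Theorem}\label{thm:gaps}
Consider case {\rm(G)} with the projected initial value and continuous amplitudes $\alpha_i$. Let $\zeta\in W^{4m+1,1}(\R)$ and $R\ge|\log\eps|$. Then Theorems \ref{thm:states} and \ref{thm:main} hold without Assumption \ref{asp:fill}{\rm(b)}.
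\end{Theorem}
\begin{proof}
For fixed $h$ and $u$ the function $y_h$ is Lipschitz continuous in $x$, so the particles never meet. Put $d=\eps^{1+1/(2m)}$. Then $d^{4m}/\eps^{4m+1}=\eps$, and $h+\eps^2=o(d)$ by Assumption \ref{asp:basic}. Let $[0,\tau]\subset[0,T]$ be the largest interval on which all gaps are at most $d$.

The constants in Lemmas \ref{lem:approx} and \ref{lem:compare} do not grow when the time interval is shortened. We may therefore use Theorem \ref{thm:rate}(iii) on $[0,\tau]$, with $r=1$ and with $4m$ in place of $m$. Theorem \ref{thm:exist} supplies the regularity, and we obtain $\|y-y_h\|_{L^2(0,\tau;V)}\le C\eps$ uniformly in $u$ and $\tau$. A gap $\gamma=\Phi_{i+1}-\Phi_i$ satisfies
\[
 \dot\gamma=\int_{\Phi_i}^{\Phi_{i+1}}\partial_xy_h\,dx
 \le\|\partial_xy\|_{L^\infty}\gamma+\sqrt\gamma\,\|y-y_h\|_V
 \le(1+\|y\|_{H^2})\gamma+\|y-y_h\|_V^2 .
\]
Gronwall's lemma gives $\gamma\le C(h+\eps^2)<d$ on $[0,\tau]$ for small $h$, and so $\tau=T$. Thus Assumption \ref{asp:fill} holds with $4m$ in place of $m$, and Section \ref{sec:discr} applies.
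\end{proof}

\section{Conclusion}
The strong convergence of the discrete optimal controls follows from a comparison of costs, once the discrete states are known to converge along controls that converge in $L^2(0,T)$. We obtained this property from one energy inequality and from interpolation of the kernel at the particles. Solvability of the discrete state equation remains an assumption, as in \cite{MP}. Their estimates for the adjoint are not needed and have not been reproved.

\end{document}
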